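# ON THE LIMITS OF DIFFICULTY ESTIMATES WHEN LEMMAS CAN BE REUSED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Is knowing how hard every subproblem is enough to solve a problem efficiently? Recent theory for LLM harnesses says yes, provided that a proved lemma is never used twice. We remove this restriction and determine what difficulty estimates are then worth.

Let OPT be the expected number of LLM calls made by an oracle that knows the instance. Over all ways of scoring the difficulty of a statement, and all algorithms, the best worst-case cost is $2^{\Theta(\sqrt{\mathrm{OPT}})}$. The upper bound needs no limit on height or branching, and it tolerates constant-factor errors in the scores. The most natural score does not attain it: with exact optimal costs, the worst case is $2^{\Theta(\mathrm{OPT})}$, as it is with no guidance. Polynomial cost returns when the evaluator can read a partial proof of length $2\,\mathrm{OPT}$, and this length is necessary up to a logarithmic factor.

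## 1 INTRODUCTION

What should a harness ask an LLM in order to decide where to work next? Anonymous (2026) studies this question in a model with a prover, a verifier and a stochastic decomposer. There, unguided search can be exponentially wasteful. Exact estimates of the remaining cost bring it down to $(H+1)\,\mathrm{OPT}$ on instances of height $H$. That paper concludes that estimating difficulty is the ability on which orchestration depends.

Its model forbids sharing a proof between subproblems, and it leaves reusable lemmas as a future direction. But reuse is a main reason to state a lemma, and it can shorten a proof exponentially. It also breaks the analysis. Costs no longer add across subproblems, and the best route to one subgoal depends on the routes taken to the others.

**Our Contribution.** We keep the model and allow reuse. We do not fix a meaning for "difficulty." A *local score* may be any property of the search space below a statement that does not depend on the names of statements. More generally, it may read a *draft*, consisting of the outcomes of up to $k$ calls. In the table, $\Delta$ is the largest number of assumptions in a decomposition.

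| Guidance | Worst-case expected calls | Theorem |
|---|---|---|
| None | $2^{\Theta(\mathrm{OPT})}$ | 5.1 |
| Exact optimal costs, updated as lemmas are proved | $2^{\Theta(\mathrm{OPT})}$ | 5.1 |
| **Best possible local score of statements** | $\mathbf{2^{\Theta(\sqrt{OPT})}}$ | **4.1, 4.2** |
| Any local score of drafts of size $k$ | $2^{\Omega(\mathrm{OPT}/(k+\sqrt{\mathrm{OPT}}))}$ | 4.1 |
| Exact remaining cost of drafts of size $2\,\mathrm{OPT}$ | $O(\Delta\,\mathrm{OPT}^2)$ | 5.2 |

The main result is the third row. Its lower bound shows that no notion of difficulty supports polynomial search. Its upper bound shows that a suitable notion still saves a square root in the exponent, against a fully adaptive oracle. As in the original model, we charge only for prover and decomposer calls, and we do not address how scores are learned.

## 2 RELATED WORK

### 2.1 Proof Search with Shared Lemmas

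LEAP (Kung et al., 2026) stores lemmas in an AND/OR graph for reuse. LEVER (Jain et al., 2026) searches such a graph with predicted costs, but its exactness guarantee counts a subgoal once per use. Yao et al. (2026) observe that a shared lemma can be worth proving although no single consumer would pay for it. Sonoda et al. (2026) compare sample-complexity bounds for learning from hierarchical and flattened proofs. Sahni (1974) shows that finding a cheapest solution of an explicit AND/OR graph is NP-hard. To our knowledge, no earlier work determines the number of calls needed for guided search with reuse.

### 2.2 Recomputation and Simulation

Trading sharing for recomputation is classical (Paterson & Valiant, 1976), and Williams (2025) balances block size against recursion depth at a square root. In those settings the computation is given, whereas our proof must be discovered. Our replay lemma uses the idea that rejection sampling needs an index whose logarithm is roughly a relative entropy (Harsha et al., 2010). Averaging over the rounds of an exploration follows the idea of region growing (Leighton & Rao, 1999). From Anonymous (2026) we borrow hidden leaves in trees of alternatives, and the potential argument in Appendix C.1.

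## 3 PRELIMINARIES AND PROBLEM FORMULATION

### 3.1 Decomposition with Reuse

An instance has a countable set of statements and a target $r$. Some statements are *facts*, which are certified from the start. At any other revealed statement $a$, three calls are available at unit cost.

1. **Direct proof attempt:** certifies $a$ with probability $q_a$.
2. **Decomposition call:** reveals a finite set of assumptions $A\sim Q_a$.
3. **Conditional proof attempt:** for a revealed decomposition $A$ of $a$, certifies the implication $\bigwedge A\Rightarrow a$ with probability $q_{a,A}$, where $q_{a,\emptyset}=q_a$.

Calls are independent. A statement becomes certified when it has a certified implication whose assumptions are all certified. The *children* of $a$ are the members of the sets in the support of $Q_a$, and $a$ is *terminal* if it has none. There is no infinite chain of children.

Unlike in the original model, a statement may have many parents, and one certificate serves them all. Calls remain available at a statement after it has been proved. Logarithms are to base two.

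**The Benchmark (OPT).** An *outcome* is a revealed decomposition or a successful proof attempt. A *draft* of $a$ is a finite set $R$ of outcomes that a run could obtain, starting with only $a$ revealed. Let $V(a\mid R)$ be the optimal expected cost of certifying $a$ from $R$, for an oracle that knows the instance but not future randomness. Write $V(a)=V(a\mid\emptyset)$ and $\mathrm{OPT}=V(r)\in[1,\infty)$.

Adding outcomes never increases $V(a\mid R)$, since they can be ignored. If $R$ does not certify $a$, the Bellman equation gives

$$V(a\mid R)=1+\min_c\ \mathbb E\,V(a\mid R_c),\tag{3.1}$$

where $c$ ranges over the finitely many available calls and $R_c$ is the draft after $c$.

**Example 3.1.** Let $r$ decompose into $\{b,c\}$. The decomposer returns $\{x\}$ or $\{y\}$ at $b$, and $\{y\}$ or $\{z\}$ at $c$, with equal probabilities. Each of $x,y,z$ is terminal with cost $M$, and conditional proofs always succeed. The oracle pays at most $M+8$ by using $y$ twice. Seen from $b$, however, $x$ and $y$ are indistinguishable.

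### 3.2 Local Scores

A *$k$-local score* assigns a value to each statement $a$ and each draft $R$ of $a$ with $|R|\le k$. The value depends only on $R$ and the sub-instance formed by $a$ and its descendants. It is unchanged when statements are renamed. An algorithm may request, for free, the score of any revealed statement and any such draft made of outcomes it has observed.

The optimal cost, the shortest proof length and the success probability of a random rollout are all $0$-local. The completion cost of a decomposition, used by Anonymous (2026), is $1$-local, whether the assumptions are priced separately or jointly. There is no limit on precision, so a score may even describe the entire sub-instance up to renaming.

## 4 LOCAL SCORES

### 4.1 Why No Notion of Difficulty Is Enough

**Theorem 4.1 (Lower bound for every local score).** *Fix $k\ge0$, $B\ge1$, a $k$-local score and a randomized algorithm. There is a finite instance with $\Delta\le2$ and $\mathrm{OPT}\le B$ on which the expected cost is at least*

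$$2^{h-1},\qquad h=\left\lfloor \frac{B}{15(k+\sqrt B)}\right\rfloor .$$

For $k\le\sqrt B$ this is $2^{\Omega(\sqrt B)}$. The proof, in Appendix A, nests Example 3.1. At each level, the algorithm must either find a hidden shared lemma or do the remaining work twice.

### 4.2 An Optimal Algorithm

The matching algorithm shares lemmas within a short exploration, which we call a *survey*. It then treats the remaining goals separately.

A *step* $(a,A)$ is a certified implication, with facts omitted from $A$. A direct proof is the step $(a,\emptyset)$. A *trial* at $a$ tosses a fair coin. On heads it makes a direct attempt. On tails it samples a decomposition and makes one conditional attempt on it. A trial costs at most two calls. Let $K_a(A)$ be the probability that it yields the step $(a,A)$.

> **Survey at $a$, given a ranking of statements**
>
> **Round 0.** Make one trial at $a$, and stop if it fails. All other statements begin *unopened*.
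>
> **Round $s=1,2,\dots$** Stop with probability $15/16$. Otherwise:
>
> (1) Each step found in a round $s'<s$ opens its $2^{s-s'}$ highest-ranked assumptions among those unopened at the start of round $s$, or all of them if there are fewer.
>
> (2) Each statement opened in a round $s'\le s$ receives $2^{s-s'}$ new trials.

A *cut* is a set $F$ of assumptions of the steps found, such that $a$ follows from $F$ by those steps. The empty set is a cut if the survey proves $a$.

**The score.** Fix an accuracy $\alpha\ge1$ and put $\gamma=2\alpha^4$. We define $W(a)\in[1,\infty]$ for statements other than facts, by recursion from descendants to ancestors. The *weight* of a set is $W(F)=\sum_{b\in F}W(b)$. A ranking of the proper descendants of $a$ is *admissible* if $W(b)\ge W(c)/\alpha^2$ whenever $b$ ranks above $c$. Let $W(a)$ be the infimum of all $w\ge1$ such that, for every admissible ranking,

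$$\Pr[\text{a survey at $a$ has a cut of weight at most } w/\gamma]\ \ge\ 1/w.\tag{4.1}$$

Informally, $W(a)$ is the least $w$ such that $w$ surveys reduce $a$ to goals of total difficulty well below $w$. This score is $0$-local. The algorithm receives fixed estimates satisfying $W(a)/\alpha\le\widehat W(a)\le\alpha W(a)$.

> **Survey and cut: $\mathrm{Solve}(a)$**
>
> (1) Rank statements by decreasing $\widehat W$, breaking ties in a fixed order.
>
> (2) Run fresh surveys at $a$ until one has a cut $F$ with $\sum_{b\in F}\widehat W(b)\le \widehat W(a)/(2\alpha^2)$.
>
> (3) Call $\mathrm{Solve}(b)$ for every $b\in F$.

**Theorem 4.2 (Square-root upper bound).** *For every $\alpha\ge1$ there is a constant $c_\alpha$ such that, on every instance, survey and cut has expected cost at most*

$$8W(r)\ \le\ 2^{c_\alpha\sqrt{\mathrm{OPT}}}.$$

The algorithm uses $\alpha$, but not OPT, the height or $\Delta$. Finding the cut in step (2) may be computationally hard, but it requires no calls.

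The main obstacle is that the oracle can sample deep in the graph first, and then choose upper-level statements to fit what it saw. Its proof may therefore use statements that are cheap only in hindsight. We remove this dependence by regenerating its proof from the top down. The logarithms of the numbers of trials this takes sum to $O(\mathrm{OPT})$. We then show that the score can double only about once per $\sqrt{\mathrm{OPT}}$ units of this sum, since faster growth would give a survey a light cut. The proof is in Appendix B.

## 5 OPTIMAL COSTS AS GUIDANCE

### 5.1 Exact Costs of Statements

The score $W$ bounds the cost of the algorithm that uses it. One might expect the oracle's cost to be a better guide, especially if it accounts for the lemmas proved so far. It is much worse.

Let $V_L(A)$ be the optimal cost of certifying all of $A$, starting with only $A$ revealed, when the statements in $L$ count as certified. An algorithm has *exact costs* if it is given $q_a$ and $V_L(\{a\})$ for every revealed statement, and $q_{a,A}$ and $V_L(A)$ for every revealed decomposition. It receives these values both for $L=\emptyset$ and for its current set of certified statements.

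**Theorem 5.1 (Exact costs do not help in the worst case).** *For every $n\ge11$ and every randomized algorithm with exact costs, there is a finite instance with $\Delta=2$, height $O(n^2)$ and $\mathrm{OPT}\le65n$ on which the expected cost is at least $2^n/6$. Conversely, an algorithm without guidance achieves $2^{O(\mathrm{OPT})}$ on every instance.*

The instance hides many shortcuts. Each is expensive by itself, but one random sample makes one of them cheap. The oracle samples first and chooses afterwards, so the exact costs along the way to a shortcut do not reveal it. See Appendix C.1.

### 5.2 Exact Costs of Drafts

Suppose now that the evaluator reports $V(r\mid R)$. The harness can use it to decide which outcomes to keep.

> **Summary search**
>
> Start with $R=\emptyset$, and repeat until $R$ certifies $r$:
>
> (1) Make each call available from $R$ once.
>
> (2) Among the outcomes obtained, take one, $o$, that minimizes $V(r\mid R\cup\{o\})$. Add it to $R$ if it lowers the value by at least $1/2$. Discard all other outcomes.

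**Theorem 5.2 (A linear summary suffices).** *Summary search has expected cost at most $4(2\Delta+1)\,\mathrm{OPT}^2$. Every draft it evaluates has fewer than $2\,\mathrm{OPT}$ outcomes.*

The proof is in Appendix C.2. Thus, for binary decompositions with $\mathrm{OPT}\le B$, drafts of size $2B$ give polynomial cost. By Theorem 4.1, polynomial cost requires drafts of size $\Omega(B/\log B)$, whichever local score is used.

## 6 CONCLUSION

With reusable lemmas, the best difficulty score reduces the cost from $2^{\Theta(\mathrm{OPT})}$ to $2^{\Theta(\sqrt{\mathrm{OPT}})}$, and the optimal cost is not such a score. Polynomial search is possible when the evaluator reads a summary of the whole attempt. The exact trade-off for draft sizes between $\sqrt{\mathrm{OPT}}$ and $\mathrm{OPT}$ remains open. So do the questions of learning $W$ and selecting cuts efficiently.

## AI DECLARATION

An AI system developed and wrote this paper. The proofs have not been machine-checked.

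## APPENDIX

Both lower bounds use a *selector* of depth $D$. This is a complete binary tree of statements in which the decomposer at an inner node returns one of the two children, uniformly, as a singleton. Reducing the root to a chosen leaf costs at most $3D$ in expectation. In both constructions, conditional attempts on nonempty decompositions always succeed, and direct attempts fail unless stated otherwise.

## A PROOF OF THEOREM 4.1

The case $h=0$ is trivial. Assume $h\ge1$ and put $D=k+h+1$.

**The instances.** Let $U_0$ be a terminal statement with $q=1$. The root of $U_j$ always decomposes into two statements, the roots of a left and a right selector of depth $D$. We call this root and its two selectors a *block*. Each selector leaf is the root of its own copy of $U_{j-1}$. Every proof of the root of $U_h$ contains $2^h$ direct proofs.

Independently for each block of $U_h$, choose uniform addresses $x,y\in\{0,1\}^D$. *Redirect* the right leaf $y$: its parent now offers the left leaf $x$ in its place. Let $I$ be the resulting instance, with unreachable statements deleted. The oracle steers both selectors to the shared leaf at each level. Since $h\le\sqrt B$,

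$$\mathrm{OPT}\le h(6D+2)+1\le15h(k+h)\le B.$$

**The scores reveal only prefixes.** Let $v$ be a statement of $I$. Let $R$ be a draft of $v$ with $|R|\le k$ that contains no redirected decomposition. We claim that its score is determined by $v$, $R$ and the first $k$ bits of all addresses.

By induction, the sub-instances of $I$ at block roots of the same level are isomorphic, whatever the addresses. The claim is trivial for terminal $v$, and there are two other cases.

- Suppose $v$ is a block root. Then $R$ mentions only $v$ and selector nodes of depth less than $k$. Two addresses with the same first $k$ bits are related by a selector automorphism that fixes these nodes. Apply such automorphisms to both selectors, and extend them by isomorphisms between the sub-instances at the leaves. This renaming fixes $v$ and $R$.
- Suppose $v$ is an inner selector node. Its sub-instance is a complete binary tree with disjoint, isomorphic sub-instances at the leaves, whether or not one leaf was redirected. The part of $R$ inside each of them is a draft of its root of size at most $k$. The claim for those roots gives the claim for $v$.

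**The coupling.** Fix the prefixes, the algorithm's randomness and the selectors' coin flips. Simulate the algorithm on $U_h$ for $T=2^h-1$ calls. Answer score requests using any completion of the addresses that redirects no leaf revealed so far. Such a completion exists because $T<2^{h+1}$. By the claim, the answers do not depend on which one is used.

The simulation is independent of the true last $h+1$ bits of the addresses, and it reveals at most $T$ right leaves. With probability at least $1-T2^{-h-1}\ge1/2$, none of them is redirected in $I$. In that case the run on $I$ agrees with the simulation, which has not certified the target. The expected cost, averaged over instances, is therefore at least $2^{h-1}$. Some instance attains this bound. □

## B PROOF OF THEOREM 4.2

### B.1 The Cost of the Algorithm

Round $s$ of a survey makes at most $8^s$ trials. Indeed, by induction, a round $s\ge1$ opens at most $\sum_{s'<s}8^{s'}2^{s-s'}\le8^s/3$ statements. It then makes at most $\sum_{s'\le s}(8^{s'}/3)2^{s-s'}\le8^s$ trials. Round $s$ is executed with probability at most $16^{-s}$. A survey thus makes at most two trials, and four calls, in expectation.

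Suppose $W(a)<\infty$. Condition (4.1) is preserved when $w$ increases, and both sides are right-continuous in $w$. It therefore holds at $w=W(a)$. The ranking by $\widehat W$ is admissible. A cut of weight at most $W(a)/\gamma$ is accepted, because its estimated weight is at most $W(a)/(2\alpha^3)\le\widehat W(a)/(2\alpha^2)$. By Wald's identity, step (2) costs at most $4W(a)$ in expectation.

Every accepted cut satisfies $W(F)\le\widehat W(a)/(2\alpha)\le W(a)/2$. The recursive calls use fresh randomness. By induction, $\mathrm{Solve}(a)$ has expected cost at most $4W(a)+8W(a)/2=8W(a)$. It remains to bound $W(r)$.

### B.2 The Oracle's Proof

Put $n=\lceil4\,\mathrm{OPT}\rceil$, and fix an oracle policy of expected cost at most $2\,\mathrm{OPT}$. It finishes within $n$ calls with probability at least $1/2$. From such a run, take for each proved statement a step that first certified it, and retain the steps reachable from $r$. The result is a *proof* $P$ with at most $n$ steps, one per statement used. Let $\mu$ be the law of $P$, conditioned on finishing within $n$ calls. Write $K(P)=\prod_{(v,A)\in P}K_v(A)$.

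**Lemma B.1 (Limits on the oracle's luck).**

1. *For every $P$, we have $\mu(P)\le2^{2n+1}K(P)$.*
2. *For each $v$, fix a family $\mathcal G_v$ of assumption sets with $K_v(\mathcal G_v)\le\varepsilon$. Under $\mu$, the probability that some $(v,A)\in P$ has $A\in\mathcal G_v$ is at most $4n^3\varepsilon$.*

*Proof.* Draw in advance the sequence of results of each possible call. A *witness* for $(v,A)$ is one of the following.

- An index $j$ such that the $j$-th direct attempt at $v$ succeeds, if $A=\emptyset$. Its size is $j$.
- A pair $(i,j)$ such that the $i$-th decomposition at $v$ is a nonempty set $A'$ equal to $A$ after omitting facts, and the $j$-th attempt on $(v,A')$ succeeds. Its size is $i+j$.

Let $Z_{v,A}$ be the sum of $2^{-\text{size}}$ over all witnesses. Summing the geometric series gives

$$\mathbb E Z_{v,A}=q_v\mathbf 1_{\{A=\emptyset\}}+\sum_{A'}Q_v(A')q_{v,A'}\le2K_v(A).$$

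If the run produces $P$ within $n$ calls, its steps have witnesses of total size at most $n$. Then $\prod_{(v,A)\in P}Z_{v,A}\ge2^{-n}$. The factors are independent, so Markov's inequality bounds the probability of this by $2^n2^{|P|}K(P)\le4^nK(P)$. Conditioning costs a factor of two, which proves part 1.

For part 2, consider the moment just before the first call at a statement $v$. Its sequences are still unread. The expected number of witnesses of size at most $n$ for sets in $\mathcal G_v$ is at most $2n^2\varepsilon$. The first $n$ calls involve at most $n$ statements. A union bound and conditioning give $4n^3\varepsilon$. □

### B.3 Replaying the Proof from the Top

Fix a linear order on statements in which ancestors precede descendants. List the steps of $P$ in this order as $(v_1,A_1),\dots,(v_m,A_m)$, so that $v_1=r$ and $m\le n$. Give every statement a *table*, an infinite sequence of independent trial results.

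**Lemma B.2 (Top-down replay).** *One can generate $P\sim\mu$ step by step, together with indices $N_i$, so that:*

1. *entry $N_i$ of the table of $v_i$ is the step $(v_i,A_i)$;*
2. *when step $i$ has been generated, no table of a proper descendant of $v_i$ has been read;*
3. *the lengths $\ell_i=1+\lceil\log N_i\rceil$ satisfy $\mathbb E\sum_i\ell_i\le12n$.*

*Proof.* For $i>1$, the statement $v_i$ is the earliest assumption of the previous steps that has not yet been listed. The list ends when there is none. So the previous steps determine $v_i$. Let $\nu_i$ be the conditional law of $A_i$ given those steps.

For $A$ in the support of $\nu_i$, let $\kappa(A)$ be the least integer $c\ge0$ with $\nu_i(A)\le2^cK_{v_i}(A)$. It exists by Lemma B.1. Put $p_c=\nu_i\{A:\kappa(A)=c\}$.

Draw $c$ with probability $p_c$, and scan the table of $v_i$. Accept an entry $A$ in the support with $\kappa(A)=c$ with probability $\nu_i(A)/(2^cK_{v_i}(A))$. Reject all other entries. Let $N_i$ be the first accepted index, $A_i$ its entry, and $\kappa_i=c$. Then $A_i\sim\nu_i$, and properties 1 and 2 hold.

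Given $c$, the index $N_i$ is geometric with mean $2^c/p_c$. Jensen's inequality gives

$$\mathbb E[\log N_i\mid\text{past}]\le\sum_cp_c\Big(c+\log\frac1{p_c}\Big)\le2\,\mathbb E[\kappa_i\mid\text{past}]+1.$$

The last step is Gibbs' inequality against the distribution $2^{-c-1}$.

Put $z_i=\nu_i(A_i)/K_{v_i}(A_i)$. Then $\kappa_i\le1+\max\{0,\log z_i\}\le1+\log z_i+1/z_i$. Lemma B.1 gives $\sum_i\log z_i=\log(\mu(P)/K(P))\le2n+1$. Also $\mathbb E[1/z_i\mid\text{past}]\le1$. Hence $\mathbb E\sum_i\kappa_i\le4n+1$, and $\mathbb E\sum_i\log N_i\le9n+2\le10n$. Since $\ell_i\le2+\log N_i$, property 3 follows. □

### B.4 Finding a Light Cut

Set

$$\tau=\sqrt n,\qquad t=\lceil2\gamma(14+8\log\alpha)\tau\rceil.$$

The *replayed survey* at $v_i$ finds the step $(v_i,A_i)$ in round 0. It reads all later trials from the beginnings of the tables, and never stops. The next lemma is deterministic.

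**Lemma B.3 (Decaying scores give a light cut).** *Fix a realization of Lemma B.2, an index $i$ and an admissible ranking for $v_i$. Suppose that $0<U<\infty$ and*

$$W(v_j)\le U\,2^{-(\ell_{i+1}+\dots+\ell_j)/\tau}\qquad\text{for all }j>i.$$

*Then, by the end of round $t$, the replayed survey at $v_i$ has a cut of weight at most $U/(2\gamma)$.*

*Proof.* Write $u=W/U$, so that $0<u(v_j)\le1$ for $j>i$. After round $s$, start from $A_i$ and pass from $v_j$ to the members of $A_j$ whenever the survey has read entry $N_j$ of the table of $v_j$. Let $F_s$ consist of the statements reached whose entry $N_j$ is unread. This is a cut. Each of its members is an assumption of a step $(v_h,A_h)$, with $h\ge i$, found by round $s$. We bound the contributions of its opened and unopened members separately, summed over all rounds.

*Opened members.* Entry $N_j$ is read at most $\lceil\log N_j\rceil$ rounds after $v_j$ is opened. So $v_j$ is an opened member of $F_s$ for at most $\ell_j$ values of $s$. The total contribution of these members to $\sum_su(F_s)$ is at most

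$$\sum_{j>i}\ell_j\,2^{-(\ell_{i+1}+\dots+\ell_j)/\tau}\le\int_0^\infty2^{-z/\tau}\,dz\le2\tau.$$

*Unopened members.* For an integer $x\ge1$, let $\lambda_x(s)$ count the members $b\in F_s$ that are unopened after round $s$ and satisfy $2^{-x}<u(b)\le2^{1-x}$. Define

$$S_x=\{v_j:\ j>i,\ u(v_j)>2^{-x}/\alpha^2\}.$$

All lengths are at least one, so $u(v_j)\le2^{-(j-i)/\tau}$. Hence $|S_x|\le\tau(x+2\log\alpha)$.

At least $\min\{\lambda_x(s),2^x\}$ members of $S_x$ are opened during rounds $s+1,\dots,s+x$. This is clear if all $\lambda_x(s)$ counted statements are opened in that period. Otherwise one of them, $b$, is still unopened at its end. It is an assumption of a step $(v_h,A_h)$ found by round $s$. In round $s+x$, this step opened at least $2^x$ assumptions ranked above $b$. By admissibility, they all lie in $S_x$.

Each statement is opened in only one round, so it is counted in this way for at most $x$ values of $s$. Therefore

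$$\sum_{s\ge0}\min\{\lambda_x(s),2^x\}\le x\tau(x+2\log\alpha).$$

*Averaging.* The function $\min\{1,\cdot\}$ is subadditive, and $\min\{1,2^{1-x}\lambda\}\le2^{1-x}\min\{\lambda,2^x\}$. Combining the two bounds gives

$$\sum_{s\ge0}\min\{1,u(F_s)\}\le2\tau+\tau\sum_{x\ge1}2^{1-x}x(x+2\log\alpha)=(14+8\log\alpha)\tau.$$

By the choice of $t$, some $s\le t$ has $u(F_s)\le1/(2\gamma)$. □

### B.5 Bounding the Score

Put $W_0=128n^416^t$ and $W_1=W_0\,2^{48n/\tau}$. We show that $W(r)\le W_1$.

Call $a$ *hard* if $W(a)>W_0$, and in that case let $\theta_a=\frac12\min\{W(a),W_1\}$. Since $1\le\theta_a<W(a)$, condition (4.1) fails at $w=\theta_a$ for some admissible ranking. Fix such a ranking for each hard $a$. Call a cut at $a$ *light* if its weight is at most $\theta_a/\gamma$.

Let $p(a,A)$ be the probability that a survey at $a$, with this ranking, has a light cut by round $t$, given that it starts with the step $(a,A)$ and executes round $t$. The failure of (4.1) implies

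$$16^{-t}\sum_AK_a(A)\,p(a,A)<\frac1{\theta_a}\le\frac2{W_0}.$$

Thus $\mathcal G_a=\{A:p(a,A)>1/(4n)\}$ satisfies $K_a(\mathcal G_a)\le8n16^t/W_0=1/(16n^3)$. If $a$ is not hard, put $\mathcal G_a=\emptyset$.

Generate $P$ by Lemma B.2. Each of the following events has probability at most $1/4$.

- We have $\sum_i\ell_i>48n$. The bound is Markov's inequality.
- Some $A_i$ lies in $\mathcal G_{v_i}$. The bound is part 2 of Lemma B.1.
- For some hard $v_i$ with $A_i\notin\mathcal G_{v_i}$, the replayed survey has a light cut by round $t$. That survey reads only tables of proper descendants of $v_i$, which are unread when step $i$ is generated. Its conditional probability of a light cut is therefore $p(v_i,A_i)\le1/(4n)$. Sum over the at most $n$ steps.

Fix a realization that avoids all three events. Then no hard $v_i$ has a light cut by round $t$ of its replayed survey. Define

$$U_i=W_0\,2^{(\ell_{i+1}+\dots+\ell_m)/\tau}\in[W_0,W_1].$$

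We prove $W(v_i)\le U_i$ by downward induction on $i$. This is immediate if $v_i$ is not hard. If it is hard, the induction hypothesis is exactly the hypothesis of Lemma B.3 with $U=U_i$. So the replayed survey has a cut of weight at most $U_i/(2\gamma)$ by round $t$. This cut is not light, which gives

$$\min\{W(v_i),W_1\}=2\theta_{v_i}<U_i\le W_1.$$

Hence $W(v_i)<U_i$, completing the induction.

Taking $i=1$ gives $W(r)\le W_1=128n^416^t2^{48\sqrt n}$. Since $t=O_\alpha(\sqrt n)$ and $n\le5\,\mathrm{OPT}$, the theorem follows. □

## C PROOFS FOR OPTIMAL COSTS AS GUIDANCE

### C.1 Proof of Theorem 5.1

*Proof of the upper bound.* Take $n$ and $\mu$ as in Appendix B.2. Repeat the following experiment. Make one trial at $r$, and then one at each distinct assumption that arises. Abort when a trial fails, and also with probability $1/2$ before each trial after the first. The experiment costs at most four calls in expectation. It produces a given proof $P$ of at most $n$ steps with probability at least $2^{-n}K(P)$. By Lemma B.1, this is at least $2^{-3n-1}\mu(P)$. Summing over $P$ shows that the expected total cost is $2^{O(\mathrm{OPT})}$. □

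*Proof of the lower bound.* Now let $n\ge11$ be the parameter in the theorem.

**The instances.** For $1\le j\le2n$, let $(M_j,w_j)=(81n,2)$ if $j$ is odd, and $(54n,1)$ if $j$ is even. Note that $2^n\ge2M_j$. A level-0 block is a terminal statement with $q=1$. A level-$j$ block has the following statements of its own.

- There is a selector of depth $2n$, whose root is the root of the block. Its leaves are pairs $(x,z)\in\{0,1\}^n\times\{0,1\}^n$.
- There is an *exit* $g$, which always decomposes into the roots of $w_j$ new blocks of level $j-1$.
- For each leaf there is a statement $p_{x,z}$. The leaf decomposes into $\{g\}$ or $\{p_{x,z}\}$ with equal probabilities.
- For each $x$ there is a terminal statement $e_x$ with $q=1/M_j$. A further statement $y$ decomposes into a uniformly random singleton $\{e_x\}$.

Independently for each block and each $x$, choose a uniform $z(x)$. The leaf $(x,z(x))$ and its statement $p_{x,z(x)}$ are *live*, and the latter always decomposes into $\{y,e_x\}$. Every other $p_{x,z}$ is *dead*: it is terminal with $q=2^{-n}$.

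The target is the root of a level-$2n$ block. The height is $O(n^2)$, and there are $2^n$ level-0 blocks.

**Three cost bounds.** First, a level-$j$ root costs at most $M_j+11n$. The oracle reveals $y$ through any live leaf and samples it once, at expected cost at most $4n+4$. If it obtains $\{e_x\}$, it proves the root through the live leaf of $x$, using $e_x$ twice. This costs at most $6n+6+M_j$ more. In particular, $\mathrm{OPT}\le65n$.

Second, every selector node can be proved through the exit at cost at most $2M_j$. For $j\ge2$, descending to an arbitrary leaf and taking the exit costs at most

$$4n+5+w_j(M_{j-1}+11n)\le w_jM_{j-1}+27n\le2M_j.$$

For $j=1$ it costs at most $4n+7$.

Third, $V(p_{x,z})\ge2M_j$. A dead statement costs $2^n$. A live one needs at least $M_j$ attempts on $e_x$ in expectation. To certify $y$, some other call must sample $\{e_x\}$ at $y$ or prove a different $e_{x'}$. Each call does so with probability at most $1/M_j$, so these other calls also number at least $M_j$ in expectation.

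**The costs hide the live leaves.** Call a block of positive level *finished* once its exit is certified. At that moment, tell the algorithm all of its values $z(x)$. A *hit* is a call that, in an unfinished block, reveals a live leaf or proves a dead statement. Before the first hit, none of an unfinished block's own statements is certified.

Consider a history without a hit. In an unfinished block, move one $z(x)$ to another unrevealed leaf. We claim that no reported value changes. This is clear for the success probabilities. For $V_L(A)$, let $T_x$ consist of the selector subtree with prefix $x$ and its statements $p_{x,z}$. There are three cases.

If $A$ is disjoint from $T_x$, take a tree automorphism of $T_x$ that carries the old live leaf to the new one. Extended by the identity, it is an isomorphism between the two instances that fixes $A$ and $L$.

If $A=\{p_{x,z}\}$, this revealed statement is dead in both instances, and its cost is $2^n$.

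Finally, let $A=\{v\}$ for a selector node $v\in T_x$. Let $V^\circ$ be its cost, given $L$, in the modified instance where all the statements $p$ of this block are terminal and unprovable. This number does not depend on $z(x)$, and $V_L(\{v\})\le V^\circ\le2M_j$. We show that $V_L(\{v\})\ge V^\circ$.

Consider the statements $p$ of this block that lie below $v$. At most one is live, so their sub-instances are disjoint from each other and from the remaining statements below $v$. They are also disjoint from $L$. During any run from $v$, let $\Phi_p$ be the optimal remaining cost of $p$, given the outcomes in its sub-instance. Let $\Phi_0$ be the optimal remaining cost of $v$ in the modified instance, given $L$ and all other outcomes.

A call changes at most one of these numbers, and never increases it. By (3.1), the expected decrease is at most one. The same therefore holds for $\min\{\Phi_0,\min_p\Phi_p\}$. This minimum starts at $V^\circ$, by the third cost bound, and it is zero when $v$ is certified. So the run has expected cost at least $V^\circ$, proving the claim.

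**Counting hits.** By the claim, given a history without a hit, each $z(x)$ in an unfinished block is uniform over the unrevealed leaves with prefix $x$. Put $T=2^{n-2}$. A call reveals at most one leaf. Each of the first $T$ calls is therefore the first hit with probability at most $1/(2^n-T)$. The total is at most $1/3$.

Without a hit, certifying the target requires finishing every block, and hence proving all $2^n>T$ level-0 statements. The expected cost, averaged over instances, is at least $\frac23T=2^n/6$. □

### C.2 Proof of Theorem 5.2

While $R$ does not certify $r$, we have $V(r\mid R)\ge1$. Each retained outcome lowered this value by at least $1/2$, so $|R|\le2(\mathrm{OPT}-1)$. This proves the bound on the drafts evaluated.

At most $1+\Delta|R|$ statements are revealed in $R$. An iteration therefore makes at most

$$2(1+\Delta|R|)+|R|\le2(2\Delta+1)\,\mathrm{OPT}$$

calls. By (3.1), one of them lowers $V(r\mid R)$ by a nonnegative amount $Y$ with $\mathbb EY=1$. The iteration lowers it by at least $Y\mathbf 1_{\{Y\ge1/2\}}$, whose expectation is at least $1/2$. The total decrease is at most OPT, so the expected number of iterations is at most $2\,\mathrm{OPT}$. Multiplying the two bounds proves the theorem. □
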